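# The Length Condition for Grid Restrainment Is Asymptotically Sharp on Every Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid restrained Nelder-Mead algorithm of Bűrmen, Puhan, and Tuma rounds an orthogonal basis and its negative to nearest grid points. The rounded vectors positively span $\mathbb R^n$ if the basis vectors are longer than $\sqrt n\,\delta_0$, where $\delta_0$ is the largest rounding error. We prove that for every lattice there is an orthogonal basis with lengths $(1-o(1))\sqrt n\,\delta_0$ whose nearest lattice points are linearly dependent. The $o(1)$ term tends to zero as $n\to\infty$, uniformly over all lattices. Consequently the best lattice lowers the safe length of an equally dense cubic grid by an asymptotic factor of exactly $\sqrt{\pi e/2}$. On the cubic grid, with ties rounded upward, the condition is exactly sharp in dimensions divisible by 8. If the grid is refined by the same factor that shrinks the basis, these examples yield initial simplices from which the algorithm stays forever at a nonstationary point of a convex quadratic.

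**Keywords:** direct search, Nelder-Mead algorithm, grid, positive basis, covering radius, lower bound

## 1. Introduction

We consider the minimization of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by direct search on a grid

$$\mathcal G=\Big\{\sum_{i=1}^n N^i b^i : N^i\in\mathbb Z\Big\},\tag{1.1}$$

where $b^1,\dots,b^n$ is an arbitrary linear basis and the grid origin has been moved to $0$. To *restrain* a point $x$ is to replace it by a nearest grid point $\mathcal R(x)$. The largest error $\delta_0=\max_x\|x-\mathcal R(x)\|$ is the covering radius of $\mathcal G$.

The Nelder-Mead algorithm can converge to a nonstationary point [10]. Building on the grid-based framework of Coope and Price [8], Bűrmen, Puhan, and Tuma [7] obtained a convergent variant by restraining its trial points. Algorithm 1 records the features of their method that we need. Its parameters are $0<\lambda\le\Lambda$, the reflection and contraction coefficients $\gamma_r,\gamma_{oc}>0>\gamma_{ic}$, and a shrink factor $0<\gamma_s<1$. The vertices $x^1,\dots,x^{n+1}$ are ordered by increasing value. The initial simplex need not lie on the grid.

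**Algorithm 1.** Outline of the grid restrained Nelder-Mead algorithm.

1. Let $c$ be the centroid of $x^1,\dots,x^n$. Trial points have the form $\mathcal R(c+\gamma(c-x^{n+1}))$. If the reflection point is strictly better than $x^n$, it or an expansion point replaces $x^{n+1}$. Otherwise one contraction point is tried and is accepted under the same condition. Repeat until no point is accepted.
2. If the simplex fails a shape test, *reshape* it: form an orthogonal basis $d^1,\dots,d^n$ with lengths in $[\lambda\sqrt n\,\delta_0,\Lambda\sqrt n\,\delta_0]$, and use the vertices $x^1$ and $\mathcal R(x^1+d^i)$. In either case evaluate one more grid point, the pseudo-expand point. If the best value has decreased in this step, update the simplex and return to step 1.
3. Form such a basis if step 2 did not. Try the points $\mathcal R(x^1+d^i)$, then the points $\mathcal R(x^1-d^i)$. If either group improves on $x^1$, build a simplex from it and return to step 1. Otherwise multiply the basis by $\gamma_s$, refine the grid around $x^1$ if some $\|d^i\|<\lambda\sqrt n\,\delta_0$, and try again.

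The reshape used in [7] sorts the sides $x^{i+1}-x^1$ by decreasing length, orthogonalizes them by QR decomposition, and clips their lengths to the permitted interval.

The convergence theorem of [7] concerns orthogonal grids. It shows that the gradients at the refinement points tend to zero, provided that the relevant level set is bounded, the grid spacing tends to zero, and $\lambda>1$. The last assumption enters through the cosine measure $\epsilon_0(\mathcal B)=\min_{\|x\|=1}\max_{b\in\mathcal B}x^Tb/\|b\|$ and the estimate [7, (3.3)]

$$\epsilon_0\big(\{\mathcal R(\pm d^i)\}\big)\ \ge\ n^{-1/2}\,\frac{1-\lambda^{-1}}{1+\lambda^{-1}n^{-1/2}}.\tag{1.2}$$

The condition $\lambda>1$ is costly. On $\mathbb Z^n$ it forbids steps of length $n/2$ or less. It also looks pessimistic, because it guards against nearly all rounding errors being almost maximal and almost parallel, while the vectors being rounded are exactly orthogonal. One might hope that a well chosen grid rules this out.

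We show that no grid does. For all large $n$ and every grid (1.1), positive spanning can be lost at

$$\lambda=1-O(\log\log n/\log n),$$

with an absolute implied constant.

Audet [2] showed by examples that the convergence theory of pattern search is tight, in a setting where the directions already lie on the grid. Rounded orthogonal matrices supply directions in some mesh adaptive methods [3, 15], whereas OrthoMADS [1] uses exactly orthogonal integer Householder matrices. We know of no earlier lower bound matching the condition of [7] on general grids.

The main step of our proof rotates a simplex so that all its vertices lie very close to grid points. For a fixed configuration and $\mathbb Z^n$ with $n\ge2$, this is possible after any sufficiently large dilation. That follows from a theorem of Ziegler [17], and Boshernitzan [5] gave a direct proof in even dimensions. Bourgain [6] had earlier used Fourier transforms of spheres to find large simplices in sets of positive density, and we use the same tool. These results do not give the bound needed here. We must place $n-o(n)$ vertices, with altitudes below $\sqrt n\,\delta_0$, uniformly over all grids. The uniformity comes from the reverse Minkowski theorem of Regev and Stephens-Davidowitz [12].

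Section 2 defines the threshold and finds a suitable direction and subspace in every grid. Section 3 constructs the bases and proves the main theorem. Section 4 gives explicit examples on orthogonal grids, and Section 5 turns the examples into failures of Algorithm 1. Section 6 concludes.

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. Superscripts index vectors. The orthogonal projection onto a subspace $\mathcal F$ is $P_{\mathcal F}$, and $\mathbf 1$ is the all-ones vector. A lattice is a grid in some subspace. Its determinant, covering radius, Voronoi cell, and dual $\mathcal H^*=\{y: y^Tg\in\mathbb Z\ \ \forall g\in\mathcal H\}$ are taken within its span. Sublattices may have any rank. "For large $n$" means for $n$ above an absolute constant.

## 2. Grids, dual grids, and the restrainment threshold

Let $\mathcal V=\{x:\|x\|\le\|x-g\|\ \ \forall g\in\mathcal G\}$ be the Voronoi cell of $\mathcal G$. It is convex and symmetric, its volume is $\det\mathcal G$, and its longest vectors have norm $\delta_0$. If $g\in\mathcal G$ and $x-g$ is interior to $\mathcal V$, then $g$ is the only grid point nearest to $x$.

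**Definition 2.1.** An orthogonal basis $d^1,\dots,d^n$ *collapses* under $\mathcal R$ if the $2n$ vectors $\mathcal R(\pm d^i)$ do not positively span $\mathbb R^n$. The *threshold* $L^*(\mathcal G)$ is the supremum of $\min_i\|d^i\|$ over the orthogonal bases that collapse for some way of breaking ties.

The argument of [7] gives, on any grid,

$$L^*(\mathcal G)\le\sqrt n\,\delta_0.\tag{2.1}$$

Indeed, if all lengths exceed $\sqrt n\,\delta_0$ and $x$ is a unit vector, then $x^Td>\delta_0$ for some $d\in\{\pm d^i\}$, and so $x^T\mathcal R(d)>0$.

We use two results from the geometry of numbers. In both, $\mathcal H$ is a nonzero lattice of rank at most $n$.

* **Transference** (Banaszczyk [4]). The length of a shortest nonzero vector of $\mathcal H$, multiplied by the covering radius of $\mathcal H^*$, is at most $n/2$.
* **Reverse Minkowski theorem** [12]. If every sublattice of $\mathcal H$ has determinant at least 1, then $\sum_{y\in\mathcal H\setminus\{0\}}e^{-\pi t^2\|y\|^2}\le 1/2$ for $t=10(\log n+2)$.

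We also use standard duality relations. Suppose that a subspace $\mathcal T$ is spanned by $\mathcal M=\mathcal G^*\cap\mathcal T$, and put $\mathcal E=\mathcal T^\perp$. Then $\mathcal G\cap\mathcal E$ spans $\mathcal E$, and

$$P_{\mathcal T}\mathcal G=\mathcal M^*,\qquad(\mathcal G\cap\mathcal E)^*=P_{\mathcal E}\mathcal G^*,\qquad\det\mathcal G=\frac{\det(\mathcal G\cap\mathcal E)}{\det\mathcal M}.\tag{2.2}$$

In all lemmas of Sections 2 and 3, $n$ is large, the grid is scaled so that $\delta_0=1$, and

$$\beta=n^{1/30},\qquad\eta=\frac1{\log n},\qquad m=\Big\lceil\frac{450\,n\log\log n}{\log n}\Big\rceil.\tag{2.3}$$

The first lemma finds the direction along which the rounding errors will line up. The cell must be long in this direction, and the direction must be that of a fairly short dual vector.

**Lemma 2.2.** *There is a nonzero $w\in\mathcal G^*$ with $\|w\|\le2n^6$ and $(1-1/n)\,w/\|w\|\in\mathcal V$.*

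**Proof:** Start with $\mathcal G$. Whenever the current lattice has a nonzero vector shorter than $n^{-2}$, project the lattice onto the orthogonal complement of that vector. Each projection lowers the rank by one and the covering radius by at most $n^{-2}/2$. The process therefore ends with a nonzero lattice $\mathcal L$ that has covering radius at least $1-1/(2n)$ and no nonzero vector shorter than $n^{-2}$.

Let $\mathcal W$ be the Voronoi cell of $\mathcal L$, and let $P$ project onto its span, so that $\mathcal L=P\mathcal G$. Then $\mathcal L^*\subseteq\mathcal G^*$. Also $\mathcal W\subseteq\mathcal V$, because $\|x-g\|\ge\|x-Pg\|\ge\|x\|$ for $x\in\mathcal W$ and $g\in\mathcal G$.

Within its span, $\mathcal W$ contains the ball of radius $1/(2n^2)$ about $0$ and a point $v$ with $\|v\|\ge1-1/(2n)$. By convexity it contains the closed ball $\mathcal B$ with centre $(1-1/(2n))v$ and radius $1/(4n^3)$. Every point of $\mathcal B$ has norm at least
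$$(1-1/(2n))^2-1/(4n^3)\ge1-1/n.$$
By transference, $\mathcal L^*$ has covering radius at most $n^3/2$, which is the radius of $2n^6\mathcal B$. So $2n^6\mathcal B$ contains some $w\in\mathcal L^*$. The point $w/(2n^6)$ lies in $\mathcal V$ and has norm between $1-1/n$ and 1, which gives both claims. $\square$

Next we discard $o(n)$ directions in which the grid is coarse. The determinant minimization used for this is the device behind the canonical filtration of a lattice (see [12]).

**Lemma 2.3.** *There is a subspace $\mathcal E\subseteq w^\perp$ of dimension $N\ge n-n/\beta$, spanned by $\mathcal H=\mathcal G\cap\mathcal E$, such that*

$$\operatorname{vol}_N(\mathcal V\cap\mathcal E)\ge2^{-n}\det\mathcal H,\tag{2.4}$$

$$\sum_{y\in\mathcal H^*\setminus\{0\}}e^{-\beta^4\|y\|^2/n}\le n^{-2}.\tag{2.5}$$

**Proof:** Put $\ell=\sqrt n/\beta\ge1$. Among the sublattices $\mathcal M\subseteq\mathcal G^*$ that contain $w$, choose one minimizing $\ell^{-\operatorname{rank}\mathcal M}\det\mathcal M$. The minimum exists because only finitely many sublattices have determinant below a given bound. Let $r$ be the rank of $\mathcal M$, let $\mathcal T$ be its span, and set $\mathcal E=\mathcal T^\perp$. Minimality gives $\mathcal M=\mathcal G^*\cap\mathcal T$. Comparison with $\mathbb Zw$ gives $\det\mathcal M\le2n^6\ell^r$.

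The translates of $P_{\mathcal T}\mathcal V$ by $P_{\mathcal T}\mathcal G=\mathcal M^*$ cover $\mathcal T$. Moreover $P_{\mathcal T}\mathcal V$ lies in the unit ball of $\mathcal T$, whose volume is at most $(2\pi e/r)^{r/2}$. Hence

$$1\le\det\mathcal M\cdot\operatorname{vol}_r(P_{\mathcal T}\mathcal V)\le2n^6\Big(\frac{2\pi e\,n}{r\beta^2}\Big)^{r/2}.\tag{2.6}$$

If $r\ge n/\beta$, the right side is at most $2n^6(2\pi e/\beta)^{n/(2\beta)}<1$. Therefore $r<n/\beta$.

The inequality $(e\tau/r)^{r/2}\le e^{\tau/2}$, valid for $\tau>0$, bounds the right side of (2.6) by $2n^6e^{\pi n/\beta^2}\le2^n$. By the Brunn-Minkowski inequality, the central section of the symmetric convex body $\mathcal V$ is the largest of its sections parallel to $\mathcal E$. Thus

$$\frac{\det\mathcal H}{\det\mathcal M}=\operatorname{vol}_n\mathcal V\le\operatorname{vol}_N(\mathcal V\cap\mathcal E)\operatorname{vol}_r(P_{\mathcal T}\mathcal V),$$

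and (2.4) follows.

Let $\mathcal N$ be a sublattice of $\mathcal H^*=P_{\mathcal E}\mathcal G^*$ of rank $j$. Its preimage in $\mathcal G^*$ contains $w$, has rank $r+j$, and has determinant $\det\mathcal M\det\mathcal N$. Minimality gives $\det\mathcal N\ge\ell^j$. So the reverse Minkowski theorem applies to $\mathcal H^*/\ell$, and the case $j=1$ shows that its nonzero vectors have norm at least 1. Since $\beta^4/n=\beta^2/\ell^2$, the sum in (2.5) is at most
$$\tfrac12\exp\big(100\pi(\log n+2)^2-\beta^2\big)\le n^{-2}.\qquad\square$$

## 3. Collapsing bases on an arbitrary grid

Fix $w$, $\mathcal E$, and $\mathcal H$ as above. We shall place the vertices of a simplex in the set

$$\mathcal A=\mathcal H+\eta\,(\mathcal V\cap\mathcal E).$$

The vertices are placed one at a time, and each is confined to a sphere by the earlier ones. We therefore need to know that certain spheres meet $\mathcal A$.

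Let $\varphi_r(t)=\mathbb E\,e^{it\omega_1}$, where $\omega_1$ is the first coordinate of a uniformly distributed unit vector in $\mathbb R^r$.

**Lemma 3.1.** *If $r\in\{m,m+2\}$, $s\ge0$, and $t\ge\beta\sqrt n\,s$, then $|\varphi_r(t)|\le e^{-s^2}+\beta^{-m/3}$.*

**Proof:** Put $\nu=r/2-1$, so that $m/3\le\nu\le n/5$. We use classical facts about the Bessel function $J_\nu$ and its positive zeros $z_j$ [16]:

$$\varphi_r(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)=\prod_j\Big(1-\frac{t^2}{z_j^2}\Big),\qquad z_j>\nu,\qquad\sum_jz_j^{-2}=\frac1{2r},\qquad|J_\nu(t)|\le1.$$

If $t\le\nu$, the product gives $|\varphi_r(t)|\le e^{-t^2/(2r)}\le e^{-s^2}$.

If $t>\nu$, Stirling's formula and $2/e<0.8$ give $|\varphi_r(t)|\le(0.8\,\nu/t)^\nu$. For $s^2\le\nu/5$ this is at most $0.8^\nu\le e^{-\nu/5}\le e^{-s^2}$. For $s^2>\nu/5$ we have $t\ge\beta\sqrt{n\nu/5}\ge\beta\nu$, so it is at most $\beta^{-\nu}\le\beta^{-m/3}$. $\square$

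The next lemma finds a subspace in which a sphere of radius $\beta^4$ meets $\mathcal A$ wherever it is centred. The property survives a small tilt of the subspace. The quadratic inequality in (3.2) will keep successive tilts from adding up.

**Lemma 3.2.** *There is an $m$-dimensional subspace $\mathcal F_0\subseteq\mathcal E$ with the following property. Let $\mathcal F\subseteq\mathcal E$ be an $m$-dimensional subspace such that*

$$\|v-P_{\mathcal F}v\|\le\|v\|/\beta\qquad\forall v\in\mathcal F_0.\tag{3.1}$$

*Then for every $x\in\mathcal E$ and every positive semidefinite operator $B$ on $\mathcal F$ there is a unit vector $\omega\in\mathcal F$ with*

$$x+\beta^4\omega\in\mathcal A,\qquad\omega^TB\omega\le\frac4m\operatorname{tr}B.\tag{3.2}$$

**Proof:** We begin with Bogolyubov's convolution argument (see [14]). The set $\mathcal K=(\eta/3)(\mathcal V\cap\mathcal E)$ maps injectively into the torus $\mathcal E/\mathcal H$. By (2.4) its normalized measure $\alpha$ is at least $(\eta/6)^n$. Let $c_y$, $y\in\mathcal H^*$, be the Fourier coefficients of $\alpha^{-1}$ times its indicator function. Then $c_0=1$, $|c_y|\le1$, and $\sum_y|c_y|^2=1/\alpha$. The threefold convolution of that function is

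$$\psi(x)=\sum_{y\in\mathcal H^*}c_y^3\,e^{2\pi iy^Tx}.$$

The series converges absolutely. The function $\psi$ is continuous, nonnegative, and zero outside $\mathcal A$.

Let $\mathcal Y=\{y\ne0:|c_y|\ge\alpha/n^2\}$. Then $|\mathcal Y|\le n^4\alpha^{-3}\le(\log n)^{4n}$, whereas $\beta^{m/3}\ge(\log n)^{5n}$ by (2.3). We obtain

$$|\mathcal Y|\,\beta^{-m/3}\le n^{-2},\qquad\sum_{y\notin\mathcal Y\cup\{0\}}|c_y|^3\le\frac{\alpha}{n^2}\cdot\frac1\alpha=n^{-2}.\tag{3.3}$$

Choose $\mathcal F_0$ uniformly at random. For fixed $y\neq0$ and $0<\tau<1$, the probability that $\|P_{\mathcal F_0}y\|^2\le\tau(m/N)\|y\|^2$ is at most $(e\tau)^{m/2}$ [9, Lemma 2.2]. Take $\tau=4N/(m\beta^2)$, so that $e\tau\le1/\beta$. By (3.3) and a union bound, we can fix $\mathcal F_0$ such that $\|P_{\mathcal F_0}y\|\ge2\|y\|/\beta$ for all $y\in\mathcal Y$.

Now let $\mathcal F$ satisfy (3.1). For $y\in\mathcal Y$ and $v=P_{\mathcal F_0}y/\|P_{\mathcal F_0}y\|$,

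$$\|P_{\mathcal F}y\|\ge y^TP_{\mathcal F}v\ge y^Tv-\|y\|/\beta\ge\|y\|/\beta.$$

Write $t_y=2\pi\beta^4\|P_{\mathcal F}y\|$. For $y\in\mathcal Y$, Lemma 3.1 applies with $t=t_y$ and $s=\beta^2\|y\|/\sqrt n$. For other $y$ we use $|\varphi_r|\le1$. Together with (2.5) and (3.3), this gives

$$\sum_{y\ne0}|c_y|^3\,|\varphi_r(t_y)|\le3n^{-2},\qquad r\in\{m,m+2\}.\tag{3.4}$$

Let $\omega$ be uniform on the unit sphere of $\mathcal F$. Integrating the series for $\psi$ term by term yields

$$\mathbb E\,\psi(x+\beta^4\omega)\ge1-3n^{-2}\ge1/2.\tag{3.5}$$

For second moments, consider the matrix $\mathbb E[e^{it\omega_1}\omega\omega^T]$ in orthonormal coordinates on $\mathcal F$. It is diagonal by symmetry. The density of $\omega_1$ is proportional to $(1-\omega_1^2)^{(m-3)/2}$, so
$$\mathbb E[(1-\omega_1^2)e^{it\omega_1}]=\tfrac{m-1}m\varphi_{m+2}(t).$$
The first diagonal entry is therefore $\varphi_m(t)-\frac{m-1}m\varphi_{m+2}(t)$, and the others equal $\varphi_{m+2}(t)/m$. The norm of the matrix is at most $|\varphi_m(t)|+|\varphi_{m+2}(t)|$.

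Apply this to each $y\ne0$, with the first axis along $P_{\mathcal F}y$. The term $y=0$ contributes $I/m$. By (3.4),

$$\big\|\mathbb E[\psi(x+\beta^4\omega)\,\omega\omega^T]\big\|\le1/m+6n^{-2}\le2/m.$$

In view of (3.5), the average of $\omega^TB\omega$ with weight $\psi(x+\beta^4\omega)$ is at most $(4/m)\operatorname{tr}B$. Some $\omega$ of positive weight therefore satisfies (3.2). $\square$

**Lemma 3.3.** *Let $p^1,\dots,p^k$ be vectors in a Euclidean space, with $k\le N-m$. Suppose that the distance $h_j$ from $p^j$ to the span of $p^1,\dots,p^{j-1}$ is at least $\sqrt n/\beta^2$ for every $j$. Then some linear isometry from their span into $\mathcal E$ maps every $p^j$ into $\mathcal A$.*

**Proof:** In the Gram-Schmidt basis, $p^j$ has coordinates $R_{1j},\dots,R_{j-1,j},h_j,0,\dots,0$. We need orthonormal vectors $q^1,\dots,q^k\in\mathcal E$ with

$$\sum_{i<j}R_{ij}q^i+h_jq^j\in\mathcal A\qquad(j=1,\dots,k).\tag{3.6}$$

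Put $\rho=\beta^6/\sqrt n<1$, $\xi^i=P_{\mathcal F_0}q^i$, and $X_j=\sum_{i\le j}\xi^i(\xi^i)^T$, with $X_0=0$. We choose the $q^j$ in order and maintain

$$\operatorname{tr}X_j\le j\rho^2,\qquad\operatorname{tr}(X_j^2)\le9jn\rho^4/m.\tag{3.7}$$

Suppose that $q^1,\dots,q^{j-1}$ have been chosen, and let $\mathcal S$ be their span. Since $9\beta^{28}=9n^{14/15}\le m$,

$$\|X_{j-1}\|^2\le9n^2\rho^4/m=9\beta^{24}/m\le\beta^{-4}.$$

For $v\in\mathcal F_0$ it follows that $\|P_{\mathcal S}v\|^2=v^TX_{j-1}v\le\|v\|^2/\beta^2$. Hence $\mathcal F=\{v-P_{\mathcal S}v:v\in\mathcal F_0\}$ has dimension $m$, is orthogonal to $\mathcal S$, and satisfies (3.1).

Since $j-1+m<N$, there is a unit vector $z\in\mathcal E$ orthogonal to $\mathcal S+\mathcal F_0$, and hence to $\mathcal F$. Put $\rho_j=\beta^4/h_j\le\rho$. Apply Lemma 3.2 with

$$x=\sum_{i<j}R_{ij}q^i+h_j\sqrt{1-\rho_j^2}\;z,\qquad B=P_{\mathcal F}X_{j-1}P_{\mathcal F},$$

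and use the resulting $\omega$ to define $q^j=\sqrt{1-\rho_j^2}\;z+\rho_j\omega$. This is a unit vector orthogonal to $\mathcal S$. The vector in (3.6) equals $x+\beta^4\omega$, so it lies in $\mathcal A$.

It remains to check (3.7). We have $\xi^j=\rho_jP_{\mathcal F_0}\omega$, so $\|\xi^j\|\le\rho$, which gives the first bound. Since $X_{j-1}=P_{\mathcal F_0}X_{j-1}P_{\mathcal F_0}$ and $\operatorname{tr}B\le n\rho^2$,

$$\operatorname{tr}(X_j^2)-\operatorname{tr}(X_{j-1}^2)=2\rho_j^2\,\omega^TB\omega+\|\xi^j\|^4\le\frac{8n\rho^4}m+\rho^4\le\frac{9n\rho^4}m.$$

This gives the second bound. $\square$

We now apply the lemma to a closed polygon. If its vertices are close to grid points, its rounded edges sum to zero. Adding a common multiple of $w$ to the edges will make them orthogonal without changing how they round.

**Theorem 3.4.** *There is an absolute constant $n_0$ such that the following holds for every $n\ge n_0$ and every grid $\mathcal G\subset\mathbb R^n$. If*

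$$n^{-1/30}\le\lambda\le1-\frac{500\log\log n}{\log n},$$

*then there is an orthogonal basis $d^1,\dots,d^n$, with all lengths equal to $\lambda\sqrt n\,\delta_0$, whose nearest grid points are unique and linearly dependent. This basis collapses for every way of breaking ties. In particular,*

$$1-\frac{500\log\log n}{\log n}\ \le\ \frac{L^*(\mathcal G)}{\sqrt n\,\delta_0}\ \le\ 1.\tag{3.8}$$

**Proof:** Scale so that $\delta_0=1$. Put $L=\lambda\sqrt n$, $k=N-m$, and $u=w/\|w\|$. Take vectors $s^1,\dots,s^k$ forming a regular simplex centred at the origin, with Gram matrix $L^2(I-\mathbf 1\mathbf 1^T/k)$. Let $p^j=s^1+\dots+s^j$, so that $p^0=p^k=0$.

The Gram determinant of $p^1,\dots,p^j$ equals that of $s^1,\dots,s^j$, which is $L^{2j}(1-j/k)$. For $j<k$ this gives

$$h_j^2=L^2\,\frac{k-j}{k-j+1}\ge\frac{L^2}2\ge\frac n{2\beta^2}\ge\frac n{\beta^4}.$$

By Lemma 3.3, applied to $p^1,\dots,p^{k-1}$, we may assume that all $s^i$ lie in $\mathcal E$ and that $p^j\in g^j+\eta\mathcal V$ for some $g^j\in\mathcal H$. We take $g^0=g^k=0$. Define

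$$d^i=s^i+\frac L{\sqrt k}\,u,\qquad i=1,\dots,k.$$

Since $u\perp\mathcal E$, the Gram matrix of these vectors is $L^2I$.

For large $n$,

$$\sqrt{k/n}\,(1-3\eta)(1-1/n)\ge1-\frac1\beta-\frac mn-3\eta-\frac1n\ge1-\frac{500\log\log n}{\log n}\ge\lambda.$$

Thus $L/\sqrt k\le(1-3\eta)(1-1/n)$, and Lemma 2.2 gives $(L/\sqrt k)u\in(1-3\eta)\mathcal V$. By convexity and symmetry,

$$d^i-(g^i-g^{i-1})\in\eta\mathcal V+\eta\mathcal V+(1-3\eta)\mathcal V=(1-\eta)\mathcal V.$$

This set is interior to $\mathcal V$. Hence $\mathcal R(d^i)=g^i-g^{i-1}$, and

$$\mathcal R(d^1)+\dots+\mathcal R(d^k)=0.$$

Complete $d^1,\dots,d^k$ to an orthogonal basis with all lengths $L$. A sufficiently small rotation leaves the first $k$ nearest points unchanged. Almost every rotation moves all $n$ vectors off the countably many hyperplanes on which ties occur. After a small rotation of this kind, all nearest points are unique and $\mathcal R(-d^i)=-\mathcal R(d^i)$. The $2n$ rounded vectors then lie in a hyperplane. Together with (2.1), this proves (3.8). $\square$

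The theorem determines how much can be gained by changing the shape of the grid while keeping its density fixed.

**Corollary 3.5.** *As $n\to\infty$,*

$$\inf_{\det\mathcal G=1}L^*(\mathcal G)=(1+o(1))\frac n{\sqrt{2\pi e}},\qquad L^*(\mathbb Z^n)=(1+o(1))\frac n2.$$

*The ratio of the second quantity to the first tends to $\sqrt{\pi e/2}\approx2.066$.*

**Proof:** Let $v_n$ be the volume of the unit ball, so that $v_n^{-1/n}=(1+o(1))\sqrt{n/(2\pi e)}$. Every grid of determinant 1 has $v_n\delta_0^n\ge1$. Rogers [13] proved that there are such grids with $v_n\delta_0^n=e^{o(n)}$. For $\mathbb Z^n$ we have $\delta_0=\sqrt n/2$. Now apply (3.8). $\square$

## 4. Explicit bases on orthogonal grids

The constants in Theorem 3.4 were not optimized, and $n_0$ is far beyond any practical dimension. On the orthogonal grids used in [7], elementary examples work in small dimensions too.

First let the spacings be $\Delta=(\Delta^1,\dots,\Delta^n)$, so that $\delta_0=\|\Delta\|/2$. Let $Q$ be an orthogonal matrix with first row $\mathbf 1^T/\sqrt n$. If $L<\sqrt n\,\Delta^1/2$, every column of $\pm LQ$ rounds to a vector with first coordinate zero. A collapse therefore occurs for every $\lambda<\Delta^1/\|\Delta\|$. So in no dimension does a value $\lambda<1$ preserve positive spanning on all orthogonal grids.

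On the cubic grid, where $\sqrt n\,\delta_0=n/2$, that example reaches only $\lambda=n^{-1/2}$. A Householder matrix does much better.

**Proposition 4.1.** *Let $n\ge8$ and $r=8\lfloor n/8\rfloor$. On $\mathbb Z^n$, with ties rounded upward in each coordinate, some orthogonal basis with all lengths $r/2$ collapses. Hence $(n-7)/2\le L^*(\mathbb Z^n)\le n/2$, and a collapse occurs at exactly $\lambda=1$ when $8$ divides $n$.*

**Proof:** Let $y\in\mathbb Z^r$ consist of $r/8$ copies of $(3,1,1,-1,-1,-1,-1,-1)$. Its entries are odd, $y^T\mathbf 1=0$, and $\|y\|^2=2r$. The symmetric matrix

$$D=\tfrac12\,(rI-yy^T)$$

satisfies $D^TD=(r/2)^2I$ and $D\mathbf 1=(r/2)\mathbf 1$. Each of its entries is half an odd integer, so rounding adds $1/2$ to every entry of $\pm D$. The rounded columns of $D$ have coordinate sum $r$, and those of $-D$ have coordinate sum $0$.

Extend $D$ by the diagonal block $(r/2)I_{n-r}$. In all $2n$ rounded vectors the first $r$ coordinates have a nonnegative sum. These vectors cannot positively span $\mathbb R^n$. $\square$

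Above the threshold, the dependence of (1.2) on $\lambda$ cannot be improved either.

**Proposition 4.2.** *Fix $\lambda>1$. For every prime $n\equiv3\pmod4$ there is an orthogonal basis with a common length $L\in[\lambda n/2,\ \lambda n/2+\sqrt n+1]$, whose nearest points in $\mathbb Z^n$ are unique, such that*

$$\epsilon_0\big(\{\mathcal R(\pm d^i)\}\big)=n^{-1/2}\big(1-\lambda^{-1}+O(n^{-1/2})\big).$$

**Proof:** Let $S_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. This is Paley's matrix [11], which satisfies $S^T=-S$, $S\mathbf 1=0$, and $S^TS=nI-\mathbf 1\mathbf 1^T$. Put $\mu=\lceil(\lambda-1)n/2+\sqrt n\,\rceil$. Let $\kappa\ge0$ be the largest integer for which

$$L=\sqrt{\kappa^2n+\mu^2}<\mu+n/2.$$

Increasing $\kappa$ by one increases $L$ by at most $\sqrt n$, so $L$ lies in the stated interval. The matrix

$$D=\kappa S+\mu I+\frac{L-\mu}n\,\mathbf 1\mathbf 1^T$$

satisfies $D^TD=L^2I$. Since $0\le(L-\mu)/n<1/2$, the matrices $\pm D$ round to $\pm(\kappa S+\mu I)$. Their columns have coordinate sums $\pm\mu$ and squared norms $L^2-\kappa^2\ge L^2(1-1/n)$. Testing with $x=\mathbf 1/\sqrt n$ gives

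$$\sqrt n\,\epsilon_0\le\frac{\mu}{L\sqrt{1-1/n}}=1-\lambda^{-1}+O(n^{-1/2}).$$

The reverse inequality follows from (1.2). $\square$

## 5. Failure of the grid restrained algorithm

So far we have shown that the convergence proof breaks down below the threshold. We now show that its conclusion can fail too.

The convergence theorem of [7] does not prescribe the refinement factor. In this section each refinement multiplies the grid by $\gamma_s$, and ties are broken in the same way at every scale. The reshape is the QR rule described in Section 1, and the shape test is arbitrary. As in that theorem, there is no stopping condition.

**Theorem 5.1.** *Let $n\ge2$ and $\lambda\sqrt n\,\min(\gamma_r,\gamma_{oc},|\gamma_{ic}|)>1$. Suppose that an orthogonal basis with all lengths $L=\lambda\sqrt n\,\delta_0$ collapses under $\mathcal R$ on the initial grid $\mathcal G$. Then there are a vector $a\ne0$ and a nondegenerate initial simplex such that Algorithm 1, with the rules above and $f(x)=\|x-a\|^2$, refines the grid infinitely often while its best vertex remains at the nonstationary point $0$.*

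**Proof:** Since the basis collapses, there is $a\ne0$ with

$$a^T\mathcal R(\pm d^i)\le0,\qquad i=1,\dots,n.\tag{5.1}$$

Scale $a$ so that it is interior to $\mathcal V$. Then there is $\sigma>0$ such that

$$f(g)\ge f(0)+\sigma\qquad\forall g\in\mathcal G\setminus\{0\}.\tag{5.2}$$

Changing the signs of basis vectors preserves (5.1), so we may assume $a^Td^i\le0$ for all $i$. Start from the simplex with vertices

$$0,\ d^1,\ \theta d^2,\ \theta^2d^3,\ \dots,\ \theta^{n-1}d^n,$$

where $\theta\in(0,1)$ is small. Its unique best vertex is $0$, and its worst is $d^1$. As $\theta\to0$, the second worst value tends to $f(0)$ and the centroid $c$ tends to $0$.

Before rounding, the reflection and contraction points tend to $-\gamma d^1$ with $\gamma\in\{\gamma_r,\gamma_{oc},\gamma_{ic}\}$. These limits have norm $|\gamma|L>\delta_0$. For small $\theta$ the trial points therefore round to nonzero grid points, which by (5.2) are worse than the second worst vertex. Step 1 ends without changing the simplex.

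All new points evaluated in step 2 belong to $\mathcal G$, so none improves on $0$. The algorithm enters step 3.

The basis is computed from the initial simplex, whether this happens in step 2 or in step 3. Its sides are already orthogonal and have lengths at most $L$. Clipping brings each length to $L$, so the reshape returns exactly $d^1,\dots,d^n$.

Suppose that step 3 has reached the grid $\gamma_s^j\mathcal G$ and the basis $\gamma_s^jd^1,\dots,\gamma_s^jd^n$, as it has for $j=0$. Its trial points are $\gamma_s^jg$ with $g=\mathcal R(\pm d^i)$. By (5.1),

$$f(\gamma_s^jg)-f(0)=\gamma_s^{2j}\|g\|^2-2\gamma_s^j\,a^Tg\ge0.$$

No trial point gives descent, and the basis is shrunk. Its lengths were exactly at the lower bound, so the grid is refined to $\gamma_s^{j+1}\mathcal G$. By induction the algorithm never leaves step 3. Its best vertex is always $0$, where $\nabla f(0)=-2a\ne0$. $\square$

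**Corollary 5.2.** *Use the rules of this section and the coefficients $\gamma_r=1$, $\gamma_{oc}=-\gamma_{ic}=1/2$ of [7]. The failure in Theorem 5.1 occurs*

1. *for every fixed $\lambda\in(0,1)$, on every grid, in all dimensions above a bound depending only on $\lambda$;*
2. *for $\lambda=1$, on $\mathbb Z^n$ with ties rounded upward, whenever $8$ divides $n$.*

**Proof:** Combine Theorem 5.1 with Theorem 3.4 and Proposition 4.1, respectively. In both cases $\lambda\sqrt n>2$. $\square$

In these examples $f$ is smooth, its level sets are compact, and the grid spacing tends to zero. On orthogonal grids the only hypothesis of [7, Theorem 3.2] that fails is $\lambda>1$. It therefore cannot be weakened even to $\lambda\ge1$.

The code tested in [7] uses $\lambda=2$, a faster refinement, and a particular initial simplex. Our examples make no claim about how that code would behave with a smaller $\lambda$.

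## 6. Conclusion

The length $\sqrt n\,\delta_0$ comes from a short worst-case estimate, yet it is the asymptotically exact threshold for nearest-point rounding of orthogonal bases on every grid. At a fixed density, a different grid can lower the threshold only by an asymptotic factor of about 2.07. On the cubic grid the threshold is within $7/2$ of $n/2$ for all $n\ge8$, and the strict inequality in the convergence theorem is already needed in dimension 8.

To guarantee positive spanning with much shorter vectors in high dimension, a method must restrict the bases it rounds, test or repair the rounded basis, or use a different rounding rule. We do not know whether the term $\log\log n/\log n$ in (3.8) can be replaced by a negative power of $n$ for all grids.
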